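\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EIR}{\mathrm{EIR}}
\newcommand{\DER}{\mathrm{DER}}
\newcommand{\hmv}{h_{\mathrm{MV}}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Why does competence save a factor of two?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voting is among the oldest ways of improving a prediction, and how much it helps depends on how often the voters disagree.
Theisen, Kim, Yang, Hodgkinson and Mahoney made this precise for \emph{competent} ensembles, placing the \emph{ensemble improvement rate} between two linear functions of the \emph{disagreement-error ratio}.
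We give a self-contained proof of their theorem in a few lines.
Competence allows the voting threshold $1/2$ to be replaced by any random threshold that is symmetric about $1/2$.
When that threshold is the mean of two uniform variables, the lower bound follows from the area of a triangle and one use of Cauchy--Schwarz.
A single uniform variable gives their companion result, that competent voting does no harm.
In a separate short argument, we improve the slope of the lower bound from $2(K-1)/K$ to its optimal value $(3K-4)/(2K-2)$, where $K$ is the number of classes.
\end{abstract}

\section{Introduction}

Guarantees for majority voting began with Condorcet \cite{condorcet}, whose voters err independently.
The members of a random forest or a deep ensemble do not: they tend to fail on the same inputs.
For such ensembles, the standard approach is to apply Markov's inequality to the fraction $W$ of classifiers that err on a random example.
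This bounds the error of the vote by $2\E[W]$, and also by $4\E[W^2]$ \cite{mlis}.

Theisen et al.\ \cite{tky} found a condition on the law of $W$, called competence, under which both bounds can be halved.
The second halving is the heart of their main theorem, which relates the gain from voting to the disagreement among the voters.
They obtain each halving from a stochastic dominance lemma followed by its own calculation, and they remark on the recurrence of the same factor.
We take that remark as our starting point.

\begin{center}
\fbox{\;Why does competence save a factor of two?\;}
\end{center}

\paragraph{Theoretical results.}
\defn{Under competence, a symmetric random threshold is crossed at least as often as the fixed threshold $1/2$.}
Thus, if $U,U'$ are independent and uniform on $[0,1]$, then
\[
\P(W\geq 1/2)\leq \P(U\leq W)=\E[W]
\qquad\text{and}\qquad
\P(W\geq 1/2)\leq \P(U+U'\leq 2W)\leq 2\,\E[W^2].
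\]
The first bound is the length of an interval, and the second is the area of a right triangle with legs $2W$.
From this observation, 1) we recover both theorems of \cite{tky}, with their original hypotheses and constants (Theorems \ref{thm:first} and \ref{thm:main}), and 2) we find the best constant in the lower bound of the main one (Theorem \ref{thm:sharp}).

The results are stated in Section \ref{sec:theory}, and the old and new proofs are compared in Section \ref{sec:compare}.
Appendix \ref{app:proofs} contains all proofs, and Appendix \ref{app:examples} gives two examples.

\section{Background and preliminaries}

We first fix notation and then describe the earlier work on which we draw.

\subsection{Setup}

Let $(X,Y)$ be a random example with label $Y\in\{1,\dots,K\}$, where $K\geq2$.
A classifier $h$ has error rate $L(h)=\P(h(X)\neq Y)$, and two classifiers have disagreement rate $D(h,h')=\P(h(X)\neq h'(X))$.
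An \defn{ensemble} is any probability distribution $\rho$ on classifiers for which $(h,x)\mapsto h(x)$ is measurable.
For independent $h,h'\sim\rho$, we write $\bar L=\E[L(h)]$ and $\bar D=\E[D(h,h')]$.

\begin{definition}[Vote shares and majority vote]
The \defn{vote share} of class $j$ at $x$ is $p_j(x)=\rho\{h:h(x)=j\}$.
The \defn{majority vote} $\hmv(x)$ is a class of largest share, with ties broken by any measurable rule.
\end{definition}

Abbreviate $p_j=p_j(X)$, and put
\[
W=1-p_Y,\qquad V=1-\sum_j p_j^2 .
\]
Given the example, $W$ is the chance that one draw from $\rho$ is wrong, and $V$ is the chance that two draws differ.
Hence $\E[W]=\bar L$ and $\E[V]=\bar D$.

\subsection{Prior work}

\paragraph{Ensembling theory.}
Second-order bounds for voting include the C-bound \cite{llm} and the bound $L(\hmv)\leq4\E[W^2]$ of \cite{mlis}, where $\E[W^2]$ appears as the expected \emph{tandem loss}.
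The closest work to ours is \cite{tky}, the source of Definition \ref{def:rates}, Assumption \ref{ass:comp}, and Theorems \ref{thm:first} and \ref{thm:main}.
Its sequel \cite{khtm} names the ratio $\P(W>1/2)/\E[W^2]$ the \emph{polarization}, records that competence bounds it by $2$, and obtains better bounds under further restrictions on the ensemble.
For binary problems, \cite{liu} describes the effect of the number of voters by comparing the law of $W$ with its reflection about $1/2$.

\paragraph{Other related studies.}
Halving a tail bound by auxiliary randomness is an idea of Huber \cite{huber}.
He adds uniform noise to a random variable, and shows, by pairing intervals on the two sides of the threshold, that the noise can be dropped if the variable has a decreasing density.
Our Lemma \ref{lem:threshold} uses the same pairing; what we add is the observation that competence is exactly the inequality this pairing needs.
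Randomized Markov inequalities are developed further in \cite{rm}, and a uniform threshold is used to randomize a majority vote in \cite{lopes}.
Finally, $2W-V$ is the Brier score of the vote shares, and the identity in \eqref{eq:cs} below is a case of the ambiguity decomposition \cite{kv}.
Our proofs do not rely on any of these results.

\section{Ensemble improvement, competence, and random thresholds}
\label{sec:theory}

The theorems concern two quantities, each measured in units of the average error rate.

\begin{definition}[$\EIR$ and $\DER$]
\label{def:rates}
When $\bar L\neq0$, the \defn{ensemble improvement rate} and the \defn{disagreement-error ratio} are
\[
\EIR=\frac{\bar L-L(\hmv)}{\bar L},\qquad \DER=\frac{\bar D}{\bar L}.
\]
\end{definition}

\subsection{One uniform variable shows that voting does no harm}

A vote can be worse than its average member if narrow defeats are more common than narrow victories.
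The following hypothesis excludes this.

\begin{assumption}[Competence]
\label{ass:comp}
For all $t\in[0,1/2]$,
\[
\P(W\in[t,1/2))\geq\P(W\in[1/2,1-t]).
\]
\end{assumption}

The left side is what the tail probability of $W$ gains when the threshold drops from $1/2$ to $t$.
The right side is what it loses when the threshold rises just past $1-t$.
A fair coin toss between the two moves therefore cannot decrease it.
Spreading the threshold uniformly over $[0,1]$ gives the first result.

\begin{theorem}[{\cite[Theorem 1]{tky}}]
\label{thm:first}
If $\rho$ is competent and $\bar L\neq0$, then $\EIR\geq0$.
\end{theorem}

\subsection{Two uniform variables quantify the improvement}

Taking the threshold to be the mean of two uniform variables brings in $W^2$, and with it the disagreement.
This gives the main theorem.

\begin{theorem}[{\cite[Theorem 2]{tky}}]
\label{thm:main}
If $\rho$ is a competent ensemble on $K$ classes and $\bar L\neq0$, then
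\[
\DER\;\geq\;\EIR\;\geq\;\frac{2(K-1)}{K}\,\DER-\frac{3K-4}{K}.
\]
\end{theorem}

After multiplying by $\bar L$ and rearranging, the two inequalities become
\begin{equation}
\label{eq:main}
\bar L-\bar D\;\leq\;L(\hmv)\;\leq\;\frac{2(K-1)}{K}\,(2\bar L-\bar D),
\end{equation}
and we prove them in this form.

The constant in \eqref{eq:main} allows for wrong votes that are spread evenly over the wrong classes.
When the vote fails, however, one wrong class must have at least the share of the true one.
Using this fact, with the same random threshold, gives a stronger bound.

\begin{theorem}
\label{thm:sharp}
Under the hypotheses of Theorem \ref{thm:main},
\[
L(\hmv)\leq\frac{3K-4}{2K-2}\,(2\bar L-\bar D),
\qquad\text{that is,}\qquad
\EIR\geq\frac{3K-4}{2K-2}\,\DER-\frac{2K-3}{K-1}.
\]
For each $K\geq2$, the constant in the first inequality is the smallest possible.
\end{theorem}

\begin{remark}[Comparing the constants]
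The constant in \eqref{eq:main} exceeds the new one by $(K-2)^2/(2K(K-1))$, and as $K$ grows the two tend to $2$ and $3/2$, respectively.
The upper bound in \eqref{eq:main} is described as tight in \cite{khtm}.
For fixed $K\geq3$, Theorem \ref{thm:sharp} shows that its two sides can approach each other only if both tend to zero.
\end{remark}

\section{Evaluating the simplification}
\label{sec:compare}

The proof of Theorem \ref{thm:main} in \cite[Appendix A]{tky}, which is the simplest earlier one we know, uses four lemmas and an intermediate claim.
Like that proof and the bounds of \cite{khtm}, ours passes through $\E[W^2]$.
The difference lies in how the steps on either side of this quantity are established.

\paragraph{From competence to the second moment.}
The earlier proof establishes a stochastic ordering between truncations of $W$ and $1-W$, carries it through an increasing function, and integrates the tails.
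It then splits $\E[W^2]$ at $1/2$, reflects one part, and completes a square.
Theorem \ref{thm:first} needs a second calculation of the same kind.
Here the hypothesis is averaged once and the bound is read off as an area, with no truncated variables, stochastic ordering, or split expectations.

\paragraph{From the second moment to disagreement.}
The earlier proof introduces the tandem loss, imports an identity for it from \cite{mlis}, and bounds it through a constrained maximization and several substitutions.
The single line \eqref{eq:cs} gives the same estimate pointwise, without the tandem loss.

\paragraph{The upper bound.}
This part was already short, and we keep its key inequality $\sum_jp_j^2\leq\max_jp_j$.
Applying it only where the vote is correct avoids the comparison of $\hmv$ with a random member of the ensemble.

\section{Discussion and conclusion}

Both factors of two in \cite{tky} have one cause: competence lets us replace the step function at $1/2$ by a symmetric distribution function, which has height only $1/2$ at that point and fits under $w$ or $2w^2$.
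The continuum of thresholds in this argument cannot be traded for finitely many (Example \ref{ex:finite}).
By Theorem \ref{thm:sharp}, any further reduction of the constant requires information beyond competence and the number of classes.

\appendix

\section{Proofs of the main results}
\label{app:proofs}

Throughout, $U$ and $U'$ are uniform on $[0,1]$, independent of each other and of $(X,Y)$.

\subsection{Proof of Theorem \ref{thm:first}}

One lemma serves all three theorems.

\begin{lemma}[Random threshold]
\label{lem:threshold}
Let $\rho$ be competent.
If $T\in[0,1]$ is independent of $(X,Y)$ and has the same law as $1-T$, then
\[
L(\hmv)\leq\P(W\geq1/2)\leq\P(W\geq T).
\]
\end{lemma}

\begin{proof}
If $W<1/2$, the true class has a strict majority; this gives the first inequality.
Competence says that $\P(W\geq t)-\P(W\geq1/2)\geq\P(W\geq1/2)-\P(W>1-t)$, so
\[
2\,\P(W\geq1/2)\leq\P(W\geq t)+\P(W\geq1-t).
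\]
This holds for $t\in[0,1/2]$, and hence by symmetry for $t\in[0,1]$.
When $t$ is averaged over the law of $T$, each term on the right becomes $\P(W\geq T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
With $T=U$, the lemma gives $L(\hmv)\leq\P(U\leq W)=\E[W]=\bar L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Lower bound of $\EIR$}

The $K-1$ wrong shares sum to $W$, so Cauchy--Schwarz gives $\sum_{j\neq Y}p_j^2\geq W^2/(K-1)$.
Since $p_Y=1-W$,
\begin{equation}
\label{eq:cs}
2W-V=W^2+\sum_{j\neq Y}p_j^2\geq\frac{K}{K-1}\,W^2 .
\end{equation}
The event $U+U'\leq2w$ confines $(U,U')$ to a right triangle with legs $2w$, so its probability is at most $2w^2$.
Lemma \ref{lem:threshold} with $T=(U+U')/2$ therefore yields
\[
L(\hmv)\leq\P(U+U'\leq2W)\leq2\,\E[W^2]\leq\frac{2(K-1)}{K}\,(2\bar L-\bar D),
\]
which is the right half of \eqref{eq:main}. \qed

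\subsubsection{Upper bound of $\EIR$}

If the vote is correct, then $p_Y$ is a largest share, so $\sum_jp_j^2\leq p_Y$, that is, $W\leq V$.
As $W\leq1$ and $V\geq0$, we always have
\[
W\leq V+\one(\hmv(X)\neq Y).
\]
Taking expectations gives the left half of \eqref{eq:main}, and Theorem \ref{thm:main} is proved. \qed

\begin{remark}[Half of the hypothesis suffices]
One may instead take $T$ uniform on $[1/4,3/4]$, the window used in \cite[Lemma 9]{huber}.
Then $\P(T\leq w)\leq2\max\{w-1/4,0\}\leq2w^2$, and the proof of Lemma \ref{lem:threshold} uses Assumption \ref{ass:comp} only for $t\in[1/4,1/2]$.
So Theorem \ref{thm:main} holds under this weaker hypothesis.
\end{remark}

\subsection{Proof of Theorem \ref{thm:sharp}}

Nothing above depends on this subsection.
Put $n=K-1$ and $B=2W-V$, so that \eqref{eq:cs} reads $B\geq\frac{n+1}{n}W^2$.
For $T=(U+U')/2$, the probability $\P(T\leq w)$ equals $2w^2$ when $w\leq1/2$, and $1-2(1-w)^2$ when $w\geq1/2$.
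The second inequality of Lemma \ref{lem:threshold} thus says that
\[
\E[W^2\,\one(W<1/2)]\geq\E[p_Y^2\,\one(W\geq1/2)],
\]
an inequality also used in \cite{tky}. Consequently,
\begin{equation}
\label{eq:fold}
2\bar L-\bar D=\E[B]\geq\E\Big[\Big(B+\frac{n+1}{n}\,p_Y^2\Big)\one(W\geq1/2)\Big].
\end{equation}
Suppose the vote selects a class $m\neq Y$. Then $W\geq1/2$ and $p_m\geq p_Y$.
Consider the vectors
\[
a=\Big(W,\ \sqrt{\tfrac{n+1}{n}}\,p_Y,\ p_m,\ (p_j)_{j\neq Y,m}\Big),
\qquad
b=\Big(2n-1,\ \sqrt{n(n+1)},\ n,\ \underbrace{1,\dots,1}_{n-1}\Big).
\]
They satisfy $\|a\|^2=B+\frac{n+1}{n}p_Y^2$ and $\|b\|^2=2n(3n-1)$.
Since $\sum_{j\neq Y,m}p_j=W-p_m$,
\[
\langle a,b\rangle=2nW+(n+1)p_Y+(n-1)p_m\geq2n(W+p_Y)=2n.
\]
By Cauchy--Schwarz, $\|a\|^2\geq2n/(3n-1)=(2K-2)/(3K-4)$.
The integrand in \eqref{eq:fold} is at least this large whenever the vote errs, and it is always nonnegative.
Hence $2\bar L-\bar D\geq\frac{2K-2}{3K-4}L(\hmv)$.
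Example \ref{ex:sharp} shows that the constant is optimal. \qed

\section{Extremal ensembles}
\label{app:examples}

Both examples have two equally likely inputs $x_1,x_2$, each with true label $1$.
Any two probability vectors $p(x_1),p(x_2)$ are the vote shares of some ensemble: draw $h(x_1)$ and $h(x_2)$ independently from them.

\begin{example}[The constant in Theorem \ref{thm:sharp} is optimal]
\label{ex:sharp}
Let $n=K-1$, $N=3n-1$ and $0<w<n/N$, so that $w<1/2$. Set
\[
p(x_1)=\Big(1-w,\ \frac wn,\dots,\frac wn\Big),\qquad
p(x_2)=\Big(w,\ \frac{2n}{N}-w,\ \underbrace{\frac1N,\dots,\frac1N}_{n-1}\Big).
\]
Then $W$ takes the values $w$ and $1-w$, and both sides of Assumption \ref{ass:comp} equal $\frac12\one(t\leq w)$.
The ensemble is therefore competent.
The vote is right at $x_1$ and wrong at $x_2$, with no tie for first place, so $L(\hmv)=1/2$.
As $w\uparrow n/N$, the identity in \eqref{eq:cs} gives
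\[
2\bar L-\bar D\;\longrightarrow\;\frac{n(n+1)+(2n-1)^2+n^2+(n-1)}{2N^2}=\frac nN .
\]
Thus $L(\hmv)/(2\bar L-\bar D)$ tends to $N/(2n)=(3K-4)/(2K-2)$.
\end{example}

\begin{example}[Finitely many thresholds do not suffice]
\label{ex:finite}
Let $K=2$, let $F\subset[0,1/2]$ be finite, and let $s$ be the largest element of $F\cup\{0\}$ below $1/2$.
Take $W=s$ at $x_1$ and $W=1/2+\epsilon$ at $x_2$.
The inequality in Assumption \ref{ass:comp} holds for every $t\in F$: for $t\leq s$ its left side is $1/2$ and its right side is at most $1/2$, and for $t=1/2$ both sides vanish.
Yet for small $\epsilon>0$,
\[
2\bar L-\bar D=2\,\E[W^2]=s^2+(1/2+\epsilon)^2<1/2=L(\hmv),
\]
so the upper bound in \eqref{eq:main} fails.
\end{example}

\end{document}
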